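# A Sharp Condition for the Consistency of Preconditioned Langevin Dynamics with Learned Scores in Infinite-Dimensional Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Langevin sampler whose prior score is a trained network is usually not a gradient system. Its stationary law is then not given by Bayes' formula, and the theory of posterior consistency does not apply. We ask whether this law still recovers the unknown as the observation noise vanishes, and we find an exact answer in terms of the eigenvalues $\mu_j$ of the prior covariance. The preconditioned sampler is consistent for all polynomial forward maps and all bounded Lipschitz score errors if and only if $\mu_j^{1/j}\to0$. Sufficiency needs no convexity, no mixing estimate and no smallness of the error. When the condition fails, as it does for every Matérn prior, we give an identifiable inverse problem for which an arbitrarily small score error makes the sampler certain of a wrong answer along a sequence of vanishing noise levels. The exact posterior for that problem is consistent, and the failure is absent from every fixed discretization.

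## 1 Introduction

In a Bayesian inverse problem one recovers a function from indirect, noisy data with the help of a prior. An imperfect prior is tolerated because good data eventually override it. The proof of this fact starts from Bayes' formula.

Score-based generative models supply a vector field in place of a prior. The field is added to the gradient of the log-likelihood and drives a Langevin diffusion. Baldassari, Garnier, Sølna and de Hoop [1] formulated this sampler in a Hilbert space. For linear forward maps and errors acting mode by mode, they computed its stationary law and an optimal preconditioner, and they asked what happens for nonlinear problems. Their errors are gradients, so their sampler is still Bayesian, for a modified prior. Trained denoisers generally do not define gradient fields [2].

This distinction matters for nonlinear problems. Consider angles $\theta_1,\theta_2,\dots$ and data that enforce $\theta_{k+1}=b\theta_k$ and $\theta_1=0$. The angles behave like a train of gears: a torque $\varepsilon$ on the $n$-th acts on the first as a torque $b^{n-1}\varepsilon$. A small gradient field cannot sustain such a torque over many revolutions, but a small non-gradient field can. Better data hold the first angle more firmly, and they also engage more gears. The prior spectrum decides which effect wins.

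We prove that this mechanism gives the exact threshold (Theorem 2.1). Section 3 establishes consistency by an argument that needs no formula for the stationary law. Section 4 realizes the gear train as a polynomial inverse problem, and Section 5 applies the results to standard priors.

**Related Work.** Posterior consistency for nonlinear inverse problems is well developed [3], including under misspecification [4]. The classical examples of inconsistency and brittleness [5, 6] also concern true posteriors. None of these results covers a law without a Bayes formula.

For learned scores, [7, 8] bound the bias of plug-and-play Langevin algorithms, [9, 10] bound a relative Fisher information, and [11] treats annealing for Gaussian mixtures. These bounds concern a fixed target and do not determine the small-noise limit of a multimodal problem. The failures in [12] come from errors that are small in $L^p$ and large on a rare set. Ours are uniformly small, with small Lipschitz constant.

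Our positive proof is a quantitative form, in growing dimension, of the Freidlin–Wentzell reduction to a finite chain [13]. Its last step is in the spirit of O'Cinneide [14]. The use of algebraic complexity follows Yomdin's approach to Sard's theorem [15]. Lerario, Rizzi and Tiberio [16] found that exponential decay of widths governs the Sard property of polynomial maps in infinite dimensions, which suggested our threshold. The valley in our example is a rotational relative of Nesterov's Chebyshev–Rosenbrock valley [17].

## 2 Langevin Posterior Sampling with a Learned Score

Let $H$ be a separable Hilbert space. Let $C_\mu$ be a trace-class covariance with eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. We write $x_j$ for the coordinates in its eigenbasis and $\Pi_n$ for the projection onto the first $n$ of them. As in [1], the prior is proportional to $e^{-\Phi}\mathcal N(0,C_\mu)$. A learned score replaces $-\nabla\Phi$ by a **bounded Lipschitz** field $s:H\to H$.

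The unknown $x^\dagger$ lies in the Hilbert cube $K=\{|x_j|\le1/j\ \forall j\}$. The forward map $G$ takes values in a Hilbert space $\mathcal Y$ and has two bounded derivatives on $\{\|x\|^2\le10\}$. It is *polynomial* if it is a finite sum of bounded multilinear maps evaluated on the diagonal. The data are $y=G(x^\dagger)+\sigma\mathsf n$. Up to a constant, the misfit is
$$F(x)=\tfrac12\|G(x)-G(x^\dagger)\|^2-\sigma\langle\mathsf n,G(x)-G(x^\dagger)\rangle .$$
We allow any $\mathsf n\in\mathcal Y$. We also allow white noise when $G=QG_0$, with $Q$ Hilbert–Schmidt and $G_0$ of the same regularity as $G$. In that case we fix a realization with $Q^*\mathsf n\in\mathcal Y$, which holds almost surely.

Following [7], we stabilize the sampler by a convex penalty. We also cut off the misfit far from $K$:
$$\Psi(x)=\chi(\|x\|^2)F(x)+\tfrac12\operatorname{dist}(x,K)^2 .$$
Here $\chi$ is smooth, equals $1$ on $[0,9]$ and $0$ on $[10,\infty)$, and $|\chi'|\le2$. We choose units so that $\|\nabla(\chi F)\|\le1/2$ for small $\sigma$. This is achieved by multiplying $G$, $y$ and $\sigma$ by one constant, which leaves the likelihood unchanged.

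Put $\beta=\sigma^{-2}$. The sampler is
$$dX_t=C\big[-C_\mu^{-1}X_t+s(X_t)-\beta\nabla\Psi(X_t)\big]dt+\sqrt{2C}\,dW_t,\qquad C=(C_\mu^{-1}+\beta I)^{-1}.\tag{1}$$
This is the optimal preconditioner of [1] with $A^\top A$ replaced by $I$, and it gives all modes the same linear rate. Indeed, with $B=\beta C=\operatorname{Diag}(\mu_j/(\mu_j+\sigma^2))$, the drift equals
$$-x+Bg(x),\qquad g=\operatorname{proj}_K-\nabla(\chi F)+\sigma^2s,$$
and $\|g\|\le2$ for small $\sigma$. An Ornstein–Uhlenbeck (OU) process perturbed by a drift bounded in the Cameron–Martin norm has a unique stationary law, which is absolutely continuous with respect to the Gaussian one [18, 19]. We call this law $\hat\pi_\sigma$, and we write $\mathcal L$ for the generator of (1).

The sampler is **consistent** if $\Psi\to0$ in $\hat\pi_\sigma$-probability as $\sigma\to0$. When $x^\dagger$ is the only solution of $G(x)=G(x^\dagger)$ in $K$, compactness of $K$ makes this equivalent to $\hat\pi_\sigma\to\delta_{x^\dagger}$.

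**Proposition 2.1.** *For every spectrum $(\mu_j)$, the sampler is consistent if (a) $s$ is a gradient, or (b) $G$ is linear.*

The proof is in Appendix A. Outside these two cases, the answer depends on the prior.

**Theorem 2.1.** *The sampler (1) is consistent for every polynomial $G$, every $x^\dagger\in K$ and every bounded Lipschitz $s$ if and only if*
$$\lim_{j\to\infty}\mu_j^{1/j}=0 .$$

Sufficiency follows from Theorem 3.1 and Proposition 3.1. Necessity follows from Theorem 4.1.

## 3 Consistency without Bayes' Formula

Let $n=\#\{j:\mu_j>\sigma^6\}$, and use the coordinates $\xi=B^{-1/2}\Pi_nx\in\mathbb R^n$. In these coordinates the Tikhonov functional $\Psi+\frac{\sigma^2}2\|C_\mu^{-1/2}x\|^2$ becomes
$$J(\xi)=\Psi(B^{1/2}\xi)+\tfrac12\langle(I-B)\xi,\xi\rangle .$$
Set $\eta=\sigma^{1/4}$ and $M=\sigma^{-1/100}$. We require that the nearly critical points of $J$ form few pieces, none of them too long.

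**Assumption 1.** For small $\sigma$ we have $\sum_j\min(1,\sigma^{-6}\mu_j)\le M$. Moreover, there is a set $Z$ with
$$\{|\nabla J|\le\eta\}\subset Z\subset\{|\nabla J|\le3\eta\}$$
that is partitioned into at most $M$ nonempty Borel sets $Z_i$, such that any two points of one $Z_i$ are joined in $Z$ by a path of length at most $M$.

**Theorem 3.1.** *Under Assumption 1, for every bounded Lipschitz $s$,*
$$\hat\pi_\sigma\big(\Psi\le\min J+\sigma^{1/12}\big)\to1\qquad\text{and}\qquad\min J\to0 .$$

**Proposition 3.1.** *Assumption 1 holds in each of the following cases:*

*(a) $G$ is polynomial and $\mu_j^{1/j}\to0$;*

*(b) $G$ is bounded and holomorphic on the complex ball of radius $4$, and $\mu_j^{1/(j\log j)}\to0$.*

The proofs are in Appendix B. We make two comments.

- The misfit may have many local minima, with barriers of order $\beta$. The sampler still selects the global minimum.
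- The field $s$ need not resemble the score of any prior.

## 4 The Mechanism of Inconsistency

Write $z_k=x_{2k-1}+ix_{2k}$. Given large integers $\Gamma,b$ and a small $h_0>0$, define for $k\ge0$
$$r_k=\frac{e^{-k/b}}{10b},\qquad h_k=h_0\Gamma^{-k},\qquad w_k=\frac{\sqrt{h_k}}{r_k^b\,r_{k+1}} .$$
With the convention $z_0=r_0$, let
$$G(x)=\big(r_k|z_k|^2,\ \ w_{k-1}\bar z_{k-1}^{\,b}z_k\big)_{k\ge1},\qquad z_k^\dagger=r_k.\tag{2}$$
The data measure the moduli, the phase relations between successive modes, and $z_1$ itself. They determine $x^\dagger$. The map is polynomial and its weights are square summable, so white noise is allowed.

Take the Gaussian prior $\mathcal N(0,C_\mu)$. The exact field is then $0$, and $s$ is the score error. Put $\|s\|_*=\sup\|s\|+\operatorname{Lip}(s)$.

**Theorem 4.1.** *Suppose $\limsup\mu_j^{1/j}>0$, and let $m\ge1$ be an integer. The parameters in (2) can be chosen so that the following holds.*

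*(a) For every $\varepsilon>0$ there are a field $s$ with $\|s\|_*\le\varepsilon$ and a sequence $\sigma_i\downarrow0$, both independent of the noise, such that for $\sigma=\sigma_i$ and all large $i$,*
$$\hat\pi_\sigma\big(x_1\le-\tfrac12x_1^\dagger\big)\ge1-\exp(-\sigma^{-4/3}).\tag{3}$$

*(b) If also $\liminf\mu_j^{1/j}>0$, then for every small $\sigma$, (3) holds for a smooth field $s_\sigma$ with two nonzero components and $\|s_\sigma\|_*\le\sigma^m$.*

The proof is in Appendix C. Some comments follow.

- The sampler assigns the wrong sign to $x_1$, although $x_1$ is observed directly with noise of order $\sigma$.
- By Proposition 2.1, a gradient error of any size is harmless in the same problem.
- If $\mu_j^{1/j}\to1$, then $x^\dagger$ lies in the Cameron–Martin space of the prior. The failure is not caused by a rough unknown.
- By (b), no fixed power of $\sigma$ is a sufficient training accuracy for all polynomial problems.

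## 5 Illustrations

**Brownian sheet and Matérn priors.** Their eigenvalues decay polynomially, so both parts of Theorem 4.1 apply.

**Heat-kernel priors.** Let $C_\mu=e^{a\Delta}$ with Dirichlet conditions. On an interval, $\mu_j=e^{-cj^2}$, so the sampler is consistent for both classes of forward maps in Proposition 3.1. On a square, the case used in [1], Weyl's law gives $\mu_j=e^{-(c+o(1))j}$, and Theorem 4.1 applies.

**Discretization.** Section 3 applies in finite dimension. Thus every fixed Galerkin truncation of (2) concentrates, as $\sigma\to0$, on the minimizers of the truncated misfit. These tend to $x^\dagger$ as the truncation is refined. The function-space sampler with the field of Theorem 4.1(a) does not converge to $x^\dagger$.

## 6 Discussion and Future Work

For nonlinear problems in function space, data need not correct a learned score, however accurate it is. Theorem 2.1 identifies the priors for which they do so for all polynomial forward maps. For all other priors, parametrizing $s$ as a gradient restores consistency.

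The results concern the preconditioner in (1), and the rate in Theorem 3.1 is not optimized. The map (2) has high degree and was built for the purpose. Whether the same failure occurs for a classical PDE problem, and whether another preconditioner can prevent it, remain open.

## A Proofs of Section 2

In the appendices, $\sigma$ is small and $c$ denotes positive constants independent of $\sigma$. By variation of constants, the stationary solution of (1) satisfies
$$X_t=O_t+B\bar g_t,\qquad\|\bar g_t\|\le2,\tag{4}$$
where $O$ is a stationary OU process with law $\mathcal N(0,C)$. Since $\mathbb Ee^{\beta\|O\|^2/4}\le e^{\operatorname{tr}B/2}$ and $\operatorname{tr}B=o(\beta)$, the ball $\Omega_0=\{\|x\|\le3\}$ satisfies
$$\hat\pi_\sigma(\Omega_0^c)\le e^{-\beta/5}.\tag{5}$$

**Proof of Proposition 2.1.** (a) Let $s=-\nabla\hat\Phi$. Then $\hat\pi_\sigma\propto e^{-\beta\Psi}\hat\mu$, where $\hat\mu\propto e^{-\hat\Phi}\mathcal N(0,C_\mu)$ [20]. Given $\delta>0$, there is a fixed ball $U$ around $x^\dagger$ on which $\Psi\le\delta$ for small $\sigma$. Hence $\hat\pi_\sigma(\Psi\ge2\delta)\le e^{-\beta\delta}/\hat\mu(U)\to0$.

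(b) Fix $\delta>0$ and $x^*=\Pi_kx^\dagger$. Let $l=\#\{j:\mu_j>\delta\sigma^2\}$, so that $\sigma^2l\to0$. Stationarity applied to $\sum_{j\le l}(x_j-x_j^*)^2/(2B_j)$ gives
$$\mathbb E\langle\Pi_l(X-x^*),\nabla\Psi(X)\rangle\le\sigma^2\big(l+\tfrac14\|C_\mu^{-1/2}x^*\|^2+c\big)\to0 .$$
By (4), $\mathbb E\|X-\Pi_lX\|^2\le8\delta^2+o(1)$. Letting $\delta\to0$ and $k\to\infty$ gives $\limsup\mathbb E\langle X-x^\dagger,\nabla\Psi(X)\rangle\le0$. On $\Omega_0$ the function $\Psi$ is convex and vanishes at $x^\dagger$, so the integrand is at least $\Psi$. The contribution of $\Omega_0^c$ vanishes by (4) and (5). Since $\Psi\ge-c\sigma$, consistency follows. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

The field $\nabla J$ is $c$-Lipschitz and $|\nabla J(\xi)-\xi|\le1.8$. In particular $Z\subset\{|\xi|\le2\}$. The stationary process $\xi_t=B^{-1/2}\Pi_nX_t$ solves
$$d\xi_t=(-\nabla J(\xi_t)+a_t)\,dt+\sigma\sqrt2\,dW_t,\tag{6}$$
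with $|a_t|\le c\|X_t-\Pi_nX_t\|+c\sigma^2$. Let $\bar P_t$ be the transition kernel of (6) with $a=0$. Its stationary law is $\bar\pi\propto e^{-\beta J}$. Steps 1–3 apply both to $\xi$ and to this stationary reference process.

Call a quantity *negligible* if it is $O(e^{-k\beta})$ for every $k$. Set
$$N=\lceil\sigma^{-7/4}\rceil,\qquad T=N\sigma,\qquad\gamma=\beta\sigma^{1/10}.$$
Write $p\lesssim p'$ if $p\le e^{c\gamma}p'$ up to a negligible term. All bounds are uniform in the starting points and indices involved.

**Step 1: returns to $Z$.** On the modes $j>n$ we have $\|B\|\le\sigma^4$, $\|C\|\le\sigma^6$ and $\operatorname{tr}C\le M\sigma^6$. Also $n\le M$. By (4) and Gaussian concentration, outside an event of negligible probability, for $t,t'\in[0,3T]$,
$$\|X_t-\Pi_nX_t\|\le\sigma^{3/2},\quad|a_t|\le\sigma,\quad|\xi_t|\le\log\beta,\quad|\xi_t-\xi_{t'}|\le\sigma^{1/3}\ \text{ if }|t-t'|\le\sigma.\tag{7}$$
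Apply Itô's formula to $J$, after mollification. By the exponential martingale inequality, the martingale part ever exceeds $u+\frac12\int|\nabla J|^2$ with probability at most $e^{-\beta u/2}$. Outside this event, and when (7) holds,
$$J(\xi_t)+\frac14\int_0^t|\nabla J(\xi_r)|^2dr\le J(\xi_0)+u+\sigma\qquad(t\le T),\tag{8}$$
because $cnT\sigma^2\le\sigma$.

If $\xi$ avoids $Z$ at the grid times $\sigma,2\sigma,\dots,N\sigma$, then (7) gives $|\nabla J|\ge\eta/2$ throughout $[0,T]$. The integral in (8) is then at least $\sigma^{-1/4}/4$, which contradicts (8) with $u=\log^2\beta$. So avoiding $Z$ at these times has negligible probability.

**Step 2: changes of drift.** Suppose an adapted control in (6) has cost $\int|a_t|^2dt\le\sigma^{0.23}$. Its Girsanov martingale has quadratic variation at most $\beta\sigma^{0.23}$. Under either measure, the log-density therefore exceeds $\gamma$ in absolute value with probability at most $\exp(-c\beta\sigma^{-0.03})$. Thus the controlled and uncontrolled probabilities $p,p'$ of any event satisfy $p\lesssim p'$ and $p'\lesssim p$.

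Apply this conditionally on $X_0$, switching $a$ off once $|a|$ exceeds $\sigma$. By (7), for $t\le3T$ the quantities
$$\mathbb P(\xi_0\in Z_i,\ \xi_t\in Z_j)\qquad\text{and}\qquad\mathbb E\big[\bar P_t(\xi_0,Z_j);\ \xi_0\in Z_i\big]\tag{9}$$
are each $\lesssim$ the other.

Let $T_1\le T$ be $M/\eta$ rounded up to a multiple of $\sigma$. We claim that
$$\bar P_t(x',Z_j)\lesssim\bar P_{T_1+t}(x,Z_j)\qquad(x,x'\in Z_i,\ t\ge\sigma).\tag{10}$$
Take a path $q:[0,T_1]\to Z$ from $x$ to $x'$ with speed at most $\eta$. Let $d\zeta=-\zeta\,dt+\sigma\sqrt2\,dW$ with $\zeta_0=0$. The control $a=\dot q-\zeta+\nabla J(q+\zeta)$ produces the trajectory $q+\zeta$. Switch it off for good if $|\zeta|$ reaches $\sigma^{3/4}$, which has probability at most $1/2$. Its cost is at most $c\eta^2T_1\le c\sigma^{0.24}$.

If it was not switched off, start an uncontrolled solution $\xi'$ from $x'$ at time $T_1$, and follow $\xi'_t+(1-t/\sigma)_+\zeta_{T_1}$. This merging costs at most $c\sigma^{1/2}$, and (10) follows.

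**Step 3: balance across cuts.** Put
$$\nu_i=\mathbb P(\xi_0\in Z_i),\qquad p_{ij}=\sup_{x\in Z_i}\ \max_{1\le l\le N}\bar P_{l\sigma}(x,Z_j).$$
Fix a set $I$ of indices. Let $r$ be the probability that $\xi_0$ lies in a piece indexed by $I$ and the next grid visit to $Z$ is to a piece outside $I$. Exits from $I$ and entries into $I$ alternate, so by stationarity the reverse switch also has probability $r$.

Step 1 and (9) give $r\lesssim\sum_{i\in I,j\notin I}\nu_jp_{ji}$. Conversely, for $i\in I$ and $j\notin I$, (9) and (10) give an $l\le N$ with
$$\nu_ip_{ij}\lesssim\mathbb P(\xi_0\in Z_i,\ \xi_{T_1+l\sigma}\in Z_j)\le2Nr .$$
Hence, for every $I$,
$$\sum_{i\in I,\,j\notin I}\nu_ip_{ij}\ \lesssim\sum_{i\in I,\,j\notin I}\nu_jp_{ji}.\tag{11}$$
The same holds for $\bar\nu_i=\bar\pi(Z_i)$, with the same $p_{ij}$.

**Step 4: comparison of masses.** By Step 1, some piece, say $Z_1$, has $\bar\nu_1\ge1/(2NM)$. Fix a grid time $t\in[1,2]$. By stationarity and Gaussian concentration, some $|x'|\le3$ has $\bar P_t(x',Z_1)\ge\bar\nu_1/2$. From any $x\in Z$, merging with the solution from $x'$ over time $t$ has bounded cost. Girsanov's theorem and Cauchy–Schwarz then give $p_{i1}\ge e^{-c\beta}$ for all $i$.

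Let $c'$ be a large constant. By the pigeonhole principle there is $v\in[2NM,\,2NMe^{c'M\gamma}]$ such that no ratio $\nu_i/\bar\nu_i$ lies in $(v,ve^{c'\gamma}]$. Let $I=\{i:\nu_i>v\bar\nu_i\}$, so that $1\notin I$. Apply (11) to $\nu$ and $I$, then to $\bar\nu$ and $I^c$. With sums over $i\in I$ and $j\notin I$,
$$\sum\nu_ip_{ij}\lesssim v\sum\bar\nu_jp_{ji}\lesssim v\sum\bar\nu_ip_{ij}\le e^{-c'\gamma}\sum\nu_ip_{ij}.$$
Negligible terms stay negligible because $v\le e^\beta$. For large $c'$ the sum on the left must therefore be negligible. Since $p_{i1}\ge e^{-c\beta}$, so is $\nu_i$ for each $i\in I$. Thus, up to a negligible term,
$$\nu_i\le\exp(c\beta\sigma^{0.09})\,\bar\nu_i\qquad\text{for all }i.\tag{12}$$

**Step 5: conclusion.** Let $\delta=\sigma^{1/12}$, and call $Z_i$ *high* if $\sup_{Z_i}J>\min J+\delta/2$. The oscillation of $J$ on $Z_i$ is at most $3\eta M$. Comparison with a ball of radius $\sigma$ around a minimizer gives, for a high piece,
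$$\bar\nu_i\le c(2/\sigma)^ne^{-\beta(\delta/2-3\eta M)}\le e^{-\beta\delta/3}.$$
By (12), $\nu_i\le e^{-\beta\delta/4}$.

By Step 1 and a union bound, with probability tending to one, $\xi$ visits a piece that is not high at some grid time in $(0,T]$. Apply (8) with $u=\delta/4$ from each of these $N$ grid times. This gives $J(\xi_T)\le\min J+3\delta/4+\sigma$ with probability tending to one. By (7), $\Psi(X_T)\le J(\xi_T)+\sigma$.

Finally, $J\ge-c\sigma$. Evaluating the Tikhonov functional at $\Pi_kx^\dagger$, and letting $\sigma\to0$ and then $k\to\infty$, shows that $\min J\to0$. ∎

### B.2 Proof of Proposition 3.1

We use two facts about the zero set of a polynomial of degree $D\ge2$ on $\mathbb R^p$. It has at most $D(2D-1)^{p-1}$ connected components [21]. A component contained in a ball of radius $R$ has geodesic diameter at most $cR\sqrt p\,D(4D-5)^{p-2}$ [22].

Let $\tilde J$ be $J$ without the cutoff $\chi$. In case (a), let $d\ge1$ bound the degree of $G$. In case (b), replace $G$ in $\tilde J$ by its Taylor polynomial of degree $d=O(\log\beta)$, chosen by Cauchy's estimates so that $|\nabla J-\nabla\tilde J|\le\eta$ on $\{|\xi|\le2\}$. The set
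$$Z=\{|\xi|\le2,\ |\nabla\tilde J|\le2\eta\}$$
satisfies the required inclusions.

The field $\nabla\tilde J$ is polynomial in $\xi$ and in the $2n$ quantities $(\pm x_j-1/j)_+$. Represent each of these as $u^2$, where $u^2-v^2=\pm x_j-1/j$ and $uv=0$. Add two slack variables for the inequalities, and sum the squares of all the equations. Then $Z$ is the projection of an algebraic set in $\mathbb R^{5n+2}$, of degree at most $8d$, contained in a ball of radius $c\sqrt n$.

Project the components and make the images disjoint. Their number and the lengths of the connecting paths are at most $(2d)^{cn}$. In (a), $n=o(\log\beta)$. In (b), $n\log n=o(\log\beta)$, and hence $n\log d=o(\log\beta)$. So $(2d)^{cn}=\sigma^{-o(1)}\le M$. In both cases the sum in Assumption 1 is $O(\log\beta)$. ∎

## C Proof of Theorem 4.1

### C.1 Parameters

Choose $\rho>1$ with $\mu_j\ge\rho^{-j}$ for infinitely many $j$, or for all large $j$ under the hypothesis of (b). Take an integer $\Gamma\ge\max(1000,2\rho^2)$ and $b=\Gamma^{2m+9}$. Below, $c_b$ depends only on $b$ and $\Gamma$, and $h_0$ is small in terms of them. We have
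$$w_k\le c_b\sqrt{h_0}\,4^{-k},\qquad4^{-k}\le c_br_k^6,\qquad2r_k\le1/(2k).$$
So the normalization of Section 2 holds, and the penalty does not act on $z_k$ when $|z_k|\le2r_k$.

Define $n=n(\sigma)$ by $h_{n+1}<\sigma^{2/3}\le h_n$. Call $\sigma$ *admissible* if $\mu_{2n+2}\ge h_n$. Admissible values accumulate at $0$, and in case (b) all small values are admissible. Fix a small admissible $\sigma$ and any field with $\sup\|s\|\le1$. Note that $\sigma=o(h_{n+1})$ and $b^n+r_{n+1}^{-1}\le\beta^c$.

On the first $2n+2$ modes, $1-B_j\le\sigma^{4/3}$. Hence on $\Omega_0$, for $k\le n+1$, the drift of $z_k$ is
$$-\nabla_{z_k}\Psi^\dagger+O(\sigma),\tag{13}$$
where $\Psi^\dagger$ is $\Psi$ with $\mathsf n=0$. On these modes $C$ lies between $\sigma^2/2$ and $\sigma^2$.

Write $\theta_k=\arg z_k$ and $\varphi_k=\theta_{k+1}-b\theta_k\in(-\pi,\pi]$. We call the term $\frac12|w_k\bar z_k^bz_{k+1}-\sqrt{h_k}|^2$ of $\Psi^\dagger$ *link $k$*. Define the tube
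$$\mathcal T_n=\Big\{\Big|\frac{|z_k|}{r_k}-1\Big|\le\frac1{25b}\ \ (1\le k\le n+1),\qquad|\varphi_k|\le\frac\pi5\ \ (1\le k<n)\Big\}.$$
The angle $\varphi_0=\theta_1$ is unconstrained in $\mathcal T_n$.

### C.2 The sampler stays in the tube

Let $Y$ be one of $(1-|z_k|/r_k)_+$, $(|z_k|-r_k)_+/4$ and $|\varphi_k|/\pi$. In the first two cases let $\Omega=\Omega_0$. In the third, let $\Omega$ be the part of $\Omega_0$ where $z_{k-1},\dots,z_{k+2}$ satisfy the radial constraints of $\mathcal T_n$. On $\{0<Y<1\}$ put $\mathsf a=\|C^{1/2}\nabla Y\|^2$.

**Lemma C.1.** *Let $\beta^{-c}\le\epsilon\le1/20$ and $0<\Lambda\le\beta$. Suppose that on $\Omega$,*
$$\mathcal LY\le-\Lambda\mathsf a\ \text{ if }\epsilon\le Y\le\tfrac12,\qquad\mathcal LY\le\epsilon\Lambda\mathsf a\ \text{ if }\tfrac12<Y<1 .$$
*Then $\hat\pi_\sigma(Y\ge4\epsilon)\le\beta^c\big(e^{-2\epsilon\Lambda}+e^\Lambda\hat\pi_\sigma(\Omega^c)\big)$.*

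*Proof.* Take a smooth $\omega$ with $\omega(0)=0$ whose derivative equals $\Lambda$ on $[0,2/5]$, equals $-\epsilon\Lambda$ on $[1/2,1]$, and is monotone in between. Then $\omega\ge4\epsilon\Lambda$ on $[4\epsilon,1]$. Let $\vartheta$ increase smoothly from $0$ at $\epsilon$ to $1$ at $2\epsilon$. Define $f(0)=0$ and $f'(y)=\vartheta(y)(1-y)e^{\omega(y)}$.

Since $f'(1)=0$, the function $f(Y)$ is $C^2$ across the null set $\{Y=1\}$. Multiply it by a cutoff in the moduli on which it depends, equal to $1$ near $\Omega$. This gives a compactly supported $C^2$ function $\tilde f$ of finitely many coordinates. On $\Omega$ the hypotheses give
$$\mathcal L\tilde f=f'\mathcal LY+f''\mathsf a\le\mathsf a\,(\vartheta'-\vartheta)e^\omega,$$
with $\beta^{-c}\le\mathsf a\le\beta^c$. Off $\Omega$ we have $|\mathcal L\tilde f|\le\beta^ce^\Lambda$. Since $\vartheta'$ is supported where $\omega\le2\epsilon\Lambda$, the identity $\int\mathcal L\tilde f\,d\hat\pi_\sigma=0$ gives the claim. ∎

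**Moduli.** Let $k\le n+1$ and $r=r_k$. On $\Omega_0$, the links and the remainder in (13) contribute at most $c_bh_0r^5$ to the drift of $z_k$. The observation of the modulus contributes the radial drift $-2r^2|z_k|(|z_k|^2-r^2)$. The penalty points inward, and the Itô term of $|z_k|$ lies in $[0,\sigma^2/|z_k|]$.

- For $Y=(1-|z_k|/r)_+$ we get $\mathcal LY\le-r^4[2Y(1-Y)-c_bh_0]$, and $\mathsf a$ lies between $\sigma^2/(2r^2)$ and $\sigma^2/r^2$. The lemma applies with $\epsilon=1/(100b)$ and $\Lambda=\epsilon\beta r^6/2$.
- For $Y=(|z_k|-r)_+/4$ and $\epsilon=r/(400b)$ we get $\mathcal LY\le-r^5/(200b)$ when $Y\ge\epsilon$, and $\mathsf a\le\sigma^2$. The lemma applies with $\Lambda=\beta r^5/(200b)$.

Together with (5), and for small $h_0$, this yields
$$\hat\pi_\sigma\Big(\Big|\frac{|z_k|}{r_k}-1\Big|\ge\frac1{25b}\Big)\le\beta^ce^{-\beta r_k^6/(200b)^2}\le\beta^ce^{-\Gamma^2\beta h_k}.\tag{14}$$

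**Phases.** Let $1\le k<n$. On $\Omega$, for $j\in\{k-1,k,k+1\}$, the derivative of link $j$ in $\varphi_j$ is $\tau_j=\tilde h_j\sin\varphi_j$, where $\tilde h_j/h_j\in[0.9,1.1]$. Put
$$\kappa=|\nabla\varphi_k|^2=b^2|z_k|^{-2}+|z_{k+1}|^{-2}.$$
By (13),
$$\mathcal L\varphi_k=-\kappa\tau_k+\frac{b\tau_{k+1}}{|z_{k+1}|^2}+\frac{b\tau_{k-1}}{|z_k|^2}+O(\sigma\kappa)=-\kappa(\tau_k+e_k),$$
where $|e_k|\le2\Gamma h_k/b\le10^{-3}h_k$. For $Y=|\varphi_k|/\pi$, the quantity $\pi^2\mathsf a$ lies between $\sigma^2\kappa/2$ and $\sigma^2\kappa$. The lemma applies with $\epsilon=1/20$ and $\Lambda=0.4\beta h_k$. By (5) and (14), $\hat\pi_\sigma(\Omega^c)\le\beta^ce^{-\beta h_k}$. Therefore
$$\hat\pi_\sigma(|\varphi_k|\ge\pi/5)\le\beta^ce^{-0.04\beta h_k}.$$
Since $h_k\ge1000h_n$ and $\beta h_n\ge\sigma^{-4/3}$, a union bound gives
$$\hat\pi_\sigma(\mathcal T_n^c)\le e^{-30\beta h_n}.\tag{15}$$

### C.3 A small error moves the sampler along the tube

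Let $\zeta_n$ be a product of smooth cutoffs, equal to $1$ on $\mathcal T_n$ and supported in the tube with doubled tolerances. On that tube, the angle
$$\Theta=\theta_1+\sum_{k=1}^{n-1}b^{-k}\varphi_k\pmod{2\pi}$$
is smooth. Its gradient telescopes: $\nabla\Theta=b^{1-n}\nabla\theta_n$. Define
$$u_\sigma=-\beta^2\zeta_n\cos\Theta,\qquad s_\sigma=\beta^2b^{1-n}\zeta_n\sin\Theta\,\nabla\theta_n .$$
Then $s_\sigma=\nabla u_\sigma$ on $\mathcal T_n$, and $s_\sigma$ acts only on $z_n$. Since $\Gamma^{-n}\le c\sigma^{2/3}$,
$$\|s_\sigma\|_*\le cn\,r_n^{-2}\beta^2b^{-n}\le\sigma^m .$$

**Lemma C.2.** *Let $\sup\|s\|\le1$, and suppose that $\|s-\nabla(u_\sigma+u')\|\le e^{-\beta}$ on $\mathcal T_n$. Here $u'$ is a smooth function of finitely many coordinates with $|u'|+\|\nabla u'\|\le\sigma^{-1}$. Then (3) holds for small admissible $\sigma$.*

*Proof.* We use the following fact ([19]; [23, Section 3.1]). Let a probability measure $\nu$ on $\mathbb R^p$ satisfy $\int(\Delta f+\mathsf v\cdot\nabla f)\,d\nu=0$ for all test functions $f$, with $\mathsf v\in L^2(\nu)$. Then $\nu=\phi^2dx$ with $0\le\phi\in H^1$, and $2\nabla\phi/\phi$ is the $L^2(\nu)$-projection of $\mathsf v$ onto the closure of the gradients of test functions.

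Apply this, in whitened coordinates, to the marginal $\nu$ of $\hat\pi_\sigma$ on the first $2l$ modes. Its drift is the conditional expectation of the drift of (1). Put
$$V(x)=\beta\Psi(x)+\tfrac12\sum_{j\le2l}x_j^2/\mu_j-u_\sigma(x)-u'(x)\quad(x\in\mathbb R^{2l}),\qquad\mathsf j=\nabla\phi+\tfrac12\phi\nabla V .$$
The field $\nabla V$ has linear growth and $\nu$ has second moments, so $\nabla V$ lies in that closure. Since the projection is a contraction,
$$4\|C^{1/2}\mathsf j\|_{L^2(dx)}^2\le\mathbb E\big\|C^{1/2}\Pi_{2l}\big[s-\nabla(u_\sigma+u')-\beta(\nabla\Psi-\nabla\Psi\circ\Pi_{2l})\big](X)\big\|^2 .$$
On $\Omega_0$, only the observation coupling $z_l$ to $z_{l+1}$ contributes to the last difference, and its contribution tends to $0$ uniformly as $l\to\infty$. For large $l$, the vector is thus $O(e^{-\beta})$ on $\mathcal T_n\cap\Omega_0$. It is at most $\beta^c$ everywhere. By (5) and (15),
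$$\|C^{1/2}\mathsf j\|_{L^2(dx)}\le e^{-14\beta h_n}.\tag{16}$$

Let $R_t$ multiply $z_k$ by $e^{ib^{k-1}t}$ for $1\le k\le n$. This flow preserves Lebesgue measure, the tube, all moduli, and links $1,\dots,n-1$. It adds $t$ to $\Theta$. Let
$$A^+=\{x\in\mathbb R^{2l}:\ x\in\mathcal T_n\cap\Omega_0,\ \ 0\le\Theta\le\pi-\tfrac12\}.$$
For $x\in A^+$ and $0\le t\le1/2$, the terms of $V$ change as follows.

- Link $0$ contributes at most $\beta t$, and link $n$ at most $2.2\beta h_n$.
- The noise, the Gaussian prior and $u'$ contribute $O(\sigma^{-1}+h_n^{-1})=o(\beta h_n)$.
- The function $u_\sigma$ increases by at least $2\beta^2\sin^2(t/2)\ge\beta^2t^2/5$.

So $D_t=V(R_tx)-V(x)\le3\beta h_n+\beta t-\beta^2t^2/5$. In particular $D_t\le4\beta h_n$ and $D_{1/2}\le-\beta$.

Integrating the derivative of $\phi e^{V/2}$ along the flow gives, for almost every $x\in A^+$,
$$\phi(x)\le e^{D_{1/2}/2}\phi(R_{1/2}x)+\int_0^{1/2}e^{D_t/2}\,\big|\mathsf j(R_tx)\cdot\partial_tR_tx\big|\,dt .$$
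Here $\|C^{-1/2}\partial_tR_tx\|\le\beta^c$. Taking norms in $L^2(A^+,dx)$ and using (16),
$$\nu(A^+)^{1/2}\le e^{-\beta/2}+\beta^ce^{-12\beta h_n}.$$
Reversing the flow gives the same bound for $-\pi+\frac12\le\Theta\le0$.

Hence, with probability at least $1-e^{-\beta h_n}$, the sample lies in $\mathcal T_n$ and $\Theta$ is within $1/2$ of $\pi$. There $|\theta_1-\Theta|\le1/b$, so $x_1=|z_1|\cos\theta_1\le-r_1/2$. This proves (3). ∎

### C.4 Conclusion

Part (b) is Lemma C.2 with $s=s_\sigma$ and $u'=0$.

For (a), choose admissible $\sigma_1>\sigma_2>\cdots$ decreasing so fast that
$$\sum_i\sigma_i^m\le\min(1,\varepsilon),\qquad\sum_{j>i}\sigma_j^m\le e^{-\sigma_i^{-2}},\qquad\sum_{j<i}\sup\big(|u_{\sigma_j}|+\|\nabla u_{\sigma_j}\|\big)\le\sigma_i^{-1}.$$
Put $s=\sum_is_{\sigma_i}$, so that $\|s\|_*\le\varepsilon$. The tubes are nested, so $s_{\sigma_j}=\nabla u_{\sigma_j}$ on $\mathcal T_{n(\sigma_i)}$ for all $j\le i$. For all large $i$, Lemma C.2 therefore applies at $\sigma_i$ with $u'=\sum_{j<i}u_{\sigma_j}$. ∎
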